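# A Short Analysis of Online Capacitated General Matching with Knapsack

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Online Capacitated General Matching with Knapsack (OCGMK), in which edge rewards are independent with known distributions, edge costs are known, and the arrival order is unknown but fixed in advance. Wu, Bao, Liang, and Wang (2026) showed that their Online Capacity-Knapsack Assignment (OCKA) algorithm is $\frac{\gamma}{2\beta}$-competitive, where $\gamma=1/(3+e^{-2})$ and $\beta>1$ is the total edge cost divided by the budget. We give a short, self-contained proof of this theorem for the same algorithm. As in the original analysis, the algorithm's offline expectations and rounding marginals are taken to be exact. The original proof maintains a family of exponential inequalities and then optimizes an integral. Ours replaces both steps with one linear invariant and Markov's inequality. It applies to every $\gamma\in(0,1/3]$, so it also gives the slightly larger ratio $\frac{1}{6\beta}$.

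## 1 Introduction

In this paper, we simplify the analysis of the OCKA algorithm of Wu et al. (2026). OCKA accepts an edge when it belongs to two independent random sets. The *capacity-friendly set* respects the vertex capacities and collects half the value of a linear relaxation. The *knapsack-friendly set* respects the budget $K$ and contains each edge with probability $\gamma/\beta$. The competitive ratio is the product of these two factors.

The difficult step is to show that the rule producing the second set can always be carried out. Wu et al. prove that the knapsack stays empty with probability at least $\gamma$, adapting an argument of Jiang, Ma, and Zhang (2022). This takes a four-case induction for an exponential invariant, an integration by parts, and a further case analysis of the resulting integral (Lemmas 4–5 and Eqs. (49)–(142) of their paper).

**Our Contribution** We show that OCKA needs much less.

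(i) We identify the slack. Keeping probability $\gamma$ on the empty knapsack ensures that no edge is selected with conditional probability above $1/\beta$. Such a cap is essential for Jiang et al., whose items can be taken only when nature activates them. In OCKA, the algorithm tosses this coin itself, so the conditional probability only has to be at most $1$. It is therefore enough that the mass on the empty knapsack never runs out.

(ii) We prove this weaker statement directly. Loads in $(0,K/2]$ have probability at most $\gamma$, by the selection rule. Loads above $K/2$ have probability less than $2\gamma$, by Markov's inequality. Hence the empty knapsack keeps positive probability whenever $3\gamma\le1$.

The capacity side follows the known induction of Ezra et al. (2020) and Wu et al., which we include in full. The proof in Section 4 uses no result from these papers. Appendix A discusses the origin of each ingredient.

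## 2 The OCGMK Problem

### 2.1 Problem Formulation

Let $G=(V,E)$ be a simple graph, and let $E(v)$ be the set of edges at $v$. Each vertex has an integer capacity $c_v\ge1$. Each edge has a cost $d(e)\in(0,K]$ and a positive random reward $r(e)$. The rewards are independent and have discrete distributions with finite means. As in Wu et al., we assume that
$$\beta:=\frac1K\sum_{e\in E}d(e)>1 .$$
An edge set is *feasible* if it has at most $c_v$ edges at each vertex $v$ and its total cost is at most $K$. The goal is a feasible set of large total reward.

### 2.2 Online Environment and Competitive Ratio

The algorithm knows the graph, capacities, costs, budget, and reward distributions. Vertices arrive in an order $\sigma$ that is fixed in advance and hidden from it. Let $B_t$ be the set of edges joining $\sigma(t)$ to earlier vertices, so that the sets $B_t$ partition $E$. In slot $t$, the rewards on $B_t$ are revealed, and each edge of $B_t$ is accepted or discarded for good.

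Let ALG be the reward collected, and let OPT be the largest reward of a feasible set. An algorithm is *$\alpha$-competitive* if $\mathbb E[\mathrm{ALG}]\ge\alpha\,\mathbb E[\mathrm{OPT}]$ on every instance.

## 3 Algorithm Design

This section restates OCKA, treating $\gamma$ as a parameter. All random choices use fresh randomness.

### 3.1 Offline Preparation Phase

For a reward vector $r$, let $x^*(r)$ be an optimal solution, chosen by a fixed rule, of
$$\max\Big\{\sum_{e}r(e)x_e\;:\;x\in[0,1]^E,\ \sum_{e\in E(v)}x_e\le c_v\ \ \forall v\in V\Big\}.\tag{1}$$
Set $y_e=\mathbb E[x_e^*(r)]$. Following Wu et al., we assume that these expectations are known exactly.

### 3.2 Online Assignment Phase

When $v=\sigma(t)$ arrives, OCKA forms a vector $\hat r^t$ from the true rewards on $B_t$ and fresh samples on all other edges. It then draws a *Carathéodory set* $U_t\subseteq E(v)$ satisfying
$$|U_t|\le c_v,\qquad \Pr\{e\in U_t\mid\hat r^t\}=x_e^*(\hat r^t)\quad\forall e\in E(v).\tag{2}$$

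Any sampler with these two properties may be used, and one always exists. Lay half-open intervals of lengths $x_e^*(\hat r^t)$, $e\in E(v)$, end to end inside $[0,c_v)$. Draw $\xi$ uniformly from $[0,1)$, and take the edges whose intervals meet $\xi+\mathbb Z$ (Madow 1949). Appendix B discusses the particular sampler in the pseudocode of Wu et al.

Each edge $(u,v)\in U_t\cap B_t$ then enters the capacity-friendly set $C$, initially empty, with the *seesaw probability*
$$\phi_u(t)=\frac{n_u(t)}{2c_u-s_u(t)}.\tag{3}$$
Here $n_u(t)$ is $c_u$ minus the number of edges at $u$ placed in $C$ before slot $t$. The number $s_u(t)$ is the sum of $y_f$ over the edges $f$ at $u$ revealed before slot $t$.

### 3.3 Assignment Acceptance Phase

List the edges as $e_1,e_2,\dots$ in the order they are revealed, using a fixed order within each slot. OCKA builds the knapsack-friendly set $D$, initially empty, with one iteration per edge. Let $X_j$ be the total cost of $D$ after iteration $j$, with $X_0=0$. OCKA keeps track of the distribution $\mu_j$ of $X_j$, which has finite support.

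In iteration $j$, write $\mu=\mu_{j-1}$ and $d=d(e_j)$. Let $\theta$ be the smallest support point of $\mu$ for which
$$m:=\mu(\theta,K-d]\le\gamma .$$
The edge $e_j$ enters $D$ with probability
$$\begin{cases}1/\beta&\text{if }\theta<X_{j-1}\le K-d,\\[2pt] \psi:=\dfrac{\gamma-m}{\beta\,\mu\{\theta\}}&\text{if }X_{j-1}=\theta,\\[4pt] 0&\text{otherwise.}\end{cases}\tag{4}$$
Thus $\mu_j$ is obtained from $\mu$ by the following **update**: move mass $\mu\{x\}/\beta$ from each $x\in(\theta,K-d]$ to $x+d$, and move mass $(\gamma-m)/\beta$ from $\theta$ to $\theta+d$. The total mass moved is $\gamma/\beta$. We must prove that $\psi$ is a probability.

In slot $t$, OCKA accepts the edges of $B_t\cap C\cap D$. Note that $C$ is built without reference to $D$, and that $D$ depends only on the costs, the arrival order, and its own coins.

## 4 Competitive Ratio Analysis

Both theorems concern the model of Section 2 and the algorithm of Section 3, with exact values $y_e$ and any sampler satisfying (2).

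**Theorem 1.** *(OCKA Competitive Ratio) For every $\gamma\in(0,1/3]$, OCKA is well defined, always returns a feasible set, and is $\frac{\gamma}{2\beta}$-competitive. In particular, this holds for $\gamma=1/(3+e^{-2})$.*

**Theorem 2.** *(Ratio without the Knapsack Constraint) If there is no budget, accepting all of $C$ is $\frac12$-competitive.*

We treat $C$ in Section 4.1 and $D$ in Section 4.2, and combine them in Section 4.3.

### 4.1 Analysis of the Capacity-Friendly Set

**Lemma 1.** *(Half of the Relaxation) Every $\phi_u(t)$ lies in $[0,1]$, the set $C$ respects all vertex capacities, and for every edge $e$,*
$$\mathbb E\big[r(e)\mathbf 1_{\{e\in C\}}\big]=\tfrac12\,\mathbb E\big[r(e)x_e^*(r)\big].$$

*Proof.* **Overview:** The seesaw probability has mean $1/2$ and is independent of the current rewards.

**Detailed Proof:** Taking expectations in the constraints of (1) gives $s_u(t)\le c_u$, so the denominator in (3) is at least $c_u\ge n_u(t)$. A vertex $u$ receives at most $c_u$ edges of $C$ on arrival, by (2). Afterwards it receives at most one per slot, and none once $n_u(t)=0$. Hence the capacities are respected and $\phi_u(t)\in[0,1]$.

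We show by induction on $t$ that, for every $e=(u,\sigma(t))\in B_t$ and for both $w=1$ and $w=r(e)$,
$$\mathbb E\big[w\mathbf 1_{\{e\in C\}}\big]=\tfrac12\,\mathbb E\big[w\,x_e^*(r)\big].\tag{5}$$
The case $w=1$ for earlier slots gives $\mathbb E[n_u(t)]=c_u-s_u(t)/2$, so $\mathbb E[\phi_u(t)]=1/2$. Given the earlier slots and $\hat r^t$, the edge $e$ enters $C$ with probability $\phi_u(t)\,x_e^*(\hat r^t)$. The vector $\hat r^t$ is independent of the earlier slots, has the same distribution as $r$, and satisfies $\hat r^t(e)=r(e)$. Therefore
$$\mathbb E\big[w\mathbf 1_{\{e\in C\}}\big]=\mathbb E[\phi_u(t)]\cdot\mathbb E\big[w\,x_e^*(\hat r^t)\big]=\tfrac12\,\mathbb E\big[w\,x_e^*(r)\big].\qquad\square$$

### 4.2 Analysis of the Knapsack-Friendly Set

**Lemma 2.** *(The Empty Knapsack Never Runs Out) Let $0<\gamma\le1/3$. Then rule (4) is well defined in every iteration, $D$ has total cost at most $K$, and $\Pr\{e\in D\}=\gamma/\beta$ for every edge $e$.*

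*Proof.* **Overview:** We perform the update before knowing that $\psi\le1$. The positive loads then carry mass less than $3\gamma$, so the point $0$ has not been overdrawn.

**Detailed Proof:** We show by induction on $j$ that $\mu_j$ is a well-defined probability distribution on $[0,K]$ with
$$\mu_j\{0\}>0\qquad\text{and}\qquad\mu_j(0,K/2]\le\gamma .$$
This is clear for $j=0$. Consider iteration $j$, in the notation of Section 3.3.

Since $\mu\{0\}>0$, there is a largest support point in $[0,K-d]$, and it satisfies the condition defining $\theta$. So $\theta$ exists, $\theta\le K-d$, and $\psi\ge0$. If $\theta>0$, the preceding support point fails that condition. This means $m+\mu\{\theta\}>\gamma$, and so $\psi<1/\beta<1$.

Let $\nu$ be the result of the update, regarded for now as a signed measure on $[0,K]$ of total mass $1$. By the previous paragraph, no positive point loses more mass than it has. Thus $\nu$ is nonnegative on $(0,K]$.

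*Small loads.* Mass moves only to the right, so $(0,K/2]$ can gain mass only from the point $0$. This requires $\theta=0$ and $d\le K/2$. In that case $\mu(0,K/2]\le\mu(0,K-d]=m$, and the gain is at most $(\gamma-m)/\beta\le\gamma-m$. In all other cases the induction hypothesis applies. Either way,
$$\nu(0,K/2]\le\gamma .\tag{6}$$

*Large loads.* Update $i$ moves mass $\gamma/\beta$ a distance $d(e_i)$, so
$$\sum_{x>0}x\,\nu\{x\}=\frac\gamma\beta\sum_{i\le j}d(e_i)\le\gamma K .$$
Markov's inequality on $(0,K]$, which is strict because the loads counted exceed $K/2$, gives
$$\nu(K/2,K]<2\gamma .\tag{7}$$

By (6) and (7), $\nu\{0\}>1-3\gamma\ge0$. If $\theta=0$, then $\nu\{0\}=(1-\psi)\mu\{0\}$, so $\psi<1$ in this case too. Hence (4) is a valid rule and $\mu_j=\nu$, which completes the induction.

Finally, $\Pr\{e_j\in D\}$ is the mass moved in iteration $j$, namely $\gamma/\beta$. $\square$

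### 4.3 Competitive Ratio of the OCKA Algorithm

*Proof of Theorems 1 and 2.* Program (1) relaxes the offline problem, with or without the budget. Summing Lemma 1 over the edges therefore gives
$$\mathbb E\Big[\sum_{e\in C}r(e)\Big]=\tfrac12\,\mathbb E\Big[\sum_e r(e)x_e^*(r)\Big]\ge\tfrac12\,\mathbb E[\mathrm{OPT}],$$
which proves Theorem 2. By Lemmas 1 and 2, OCKA is well defined and $C\cap D$ is feasible. Since $D$ is independent of the pair $(r,C)$,
$$\mathbb E[\mathrm{ALG}]=\sum_e\Pr\{e\in D\}\,\mathbb E\big[r(e)\mathbf 1_{\{e\in C\}}\big]\ge\frac{\gamma}{2\beta}\,\mathbb E[\mathrm{OPT}].\qquad\square$$

**Remark.** If the algorithm may be changed, a standard bin-packing argument can replace Lemma 2. Start with each edge in its own group, and merge two groups whenever their combined cost is at most $K$. This ends with $g\ge2$ groups, each of cost at most $K$ and any two of combined cost above $K$. Summing over the $g$ cyclically consecutive pairs gives $gK<2\beta K$. Let $D$ be a uniformly random group, chosen before any arrival. Then $\Pr\{e\in D\}>\frac1{2\beta}$, and the last display shows that this modified algorithm is $\frac1{4\beta}$-competitive.

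## 5 Conclusion

In this paper, we reproved the competitive ratio of OCKA by showing that its knapsack rule puts mass less than $3\gamma$ on positive loads. The constant $1/(3+e^{-2})$ matters only because it is at most $1/3$. The argument relies on the algorithm controlling its own selection coins. It does not reprove the theorem of Jiang et al. (2022) for randomly activated items, where that constant is optimal.

## A Related Work

**Online Prophet Matching.** The resampling step and the induction in Lemma 1 are due to Ezra et al. (2020) for unit capacities. Wu et al. (2026) extended them to general capacities through the seesaw probability. Our Lemma 1 condenses their argument, and Section 4.3 follows their final step.

**Online Knapsack Problem.** Rule (4) is the adaptation by Wu et al. of the Best-fit Magician of Jiang et al. (2022). The exponential invariant in these papers reads
$$\mu_j(0,b]\le\gamma\exp\big(-\mu_j(b,K-b]/\gamma\big),\qquad 0<b\le K/2 .$$
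Inequality (6) is its instance $b=K/2$, and our derivation of it is essentially Case 2 in the proof of Lemma 4 of Wu et al. What we add is that this instance suffices for OCKA, once the goal is $\psi\le1$ rather than $\psi\le1/\beta$.

**Contention Resolution Schemes.** Applying Markov's inequality at half the budget is standard (Chekuri, Vondrák, and Zenklusen 2011; Feldman, Svensson, and Zenklusen 2016). The closest counting argument we know is that of Yoshinaga and Kawase (2023), for items whose sizes are revealed after insertion. They also obtain the constant $1/3$ by bounding the total mass of sample paths used by $3\gamma$. Their selection rule is different, and their bound comes from counting restarts of an auxiliary packing process.

## B Sampling the Carathéodory Set

This appendix relates property (2) to the pseudocode of Wu et al. It is not needed if the sampler of Section 3.2 is used.

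Their loop starts from the vector $(x_e^*(\hat r^t))_{e\in E(v)}$. It repeatedly selects the $c_v$ largest positive entries, or all of them if there are fewer. It subtracts the smallest selected value $\lambda$ from each selected entry and assigns probability $\lambda$ to the selected set. Any remaining probability goes to the empty set.

By construction, this gives (2) whenever the weights $\lambda$ sum to at most $1$. Otherwise the sampling step is undefined. This can happen: for $c_v=2$ and the vector $(2/3,2/3,2/3)$, the weights sum to $4/3$. It cannot happen when $x^*$ is a vertex of the polytope in (1), as returned by the simplex method.

To see this, we first recall why such vertices are half-integral. The corresponding polytope for the bipartite double cover of $G$ has integral vertices, because bipartite incidence matrices are totally unimodular (Schrijver 2003). Averaging the two copies of each edge maps that polytope onto the one in (1).

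Now suppose that $a$ entries at $v$ equal $1$ and $h$ entries equal $1/2$, so $2a+h\le2c_v$. If $h=0$, the loop has at most one round, of weight $1$. If $h>0$, then $a<c_v$, so the first round selects all the ones and at least one half, with weight $1/2$. It leaves $\max\{a,\,2a+h-c_v\}\le c_v$ positive entries, all equal to $1/2$. At most one further round, of weight $1/2$, removes them. In both cases the weights sum to at most $1$.
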